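# Exact Sums Without Independence: Tight Distributional Privacy for Interacting Records

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bassily, Groce, Katz and Smith proved that the exact sum of $n$ independent records, each with a uniform component, is distributionally differentially private with exponentially small $\delta$. We remove the independence assumption. The records may interact in arbitrarily many overlapping groups of size at most $k$, provided that one record changes the total interaction by at most a constant. We show that the exact sum is then private with $\delta\le 3\exp(-\Omega(\epsilon^2n/k))$, and that for small $\epsilon$ no simulator achieves a better exponent. We need neither sparsity nor decay of correlations.**

**For a prescribed family of groups, $n/k$ is replaced by a fractional packing number, which is optimal for every family up to a factor $O(\log k)$. The analysis extends to exact histograms and vector sums.**

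***Index Terms*—data privacy, dependent data**

## I. Introduction

Imagine that a tax office publishes the exact total of the wages paid in a region. An observer who does not know most of the wages should learn little about any one of them, because the unknown wages act as noise. But wages are not independent. Colleagues share a payroll budget, partners coordinate their hours, and neighbors compete for jobs. If a firm's payroll is nearly fixed, its hundred employees add about as much uncertainty to the total as one person does. How much protection remains when everybody belongs to many such groups?

Bassily, Groce, Katz and Smith [5] introduced *distributional differential privacy* (DDP) to make such questions precise. Their theorem on exact sums [5, Theorem 8] concerns independent records whose densities on $[-1,1]$ are at least $\eta$. It gives
$$\delta=\exp\big(-\Omega(\eta\min(\eta,\epsilon^2)\,n)\big). \tag{1}$$
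They extend it to mixtures of such distributions and to adversaries who know some records [5, Theorem 9]. There are two reasons to look further.

- *Dependence is where the definition matters.* For independent records, DDP implies the earlier notion of noiseless privacy [6], by [5, Corollary 2]. Its additional reach lies in dependent data.
- *A small $\delta$ is essential.* The Bayesian interpretation of DDP [5, Theorem 1] is informative only when $\delta\ll1/n$.

Later work refined the analysis of exact counts and histograms [8], [10], [12], chiefly for independent records. Other work protects correlated data by adding noise [15]. The closest result we know is that of Grining and Klonowski [11, Theorem 3], who study exact sums when each record is independent of all records outside a neighborhood of size $D$. When the sum has variance $\Theta(n)$, their $\delta$ is of order $Dn^{-1/4}$, and it always contains a term of order $n^{-1/2}$. Outside privacy, Chang [9] bounds the point probabilities of sums in pairwise Ising models by $O(n^{-1/2})$. Such a bound does not control the likelihood ratios needed here.

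### A. Our Contributions

**Privacy of the exact sum.** We reweight a product distribution by $e^{H}$. Here $H$ is any sum of terms that involve at most $k$ records each, and changing one record changes $H$ by at most $\beta$. For $0<\epsilon\le1$, Theorem 3 shows that the exact sum is DDP with
$$\delta=3\exp\Big(-2^{-11}e^{-5\beta}\,\frac{\eta\,\epsilon^2\,n}{1+\beta k}\Big).$$
The case $H=0$ contains (1), up to constants. Every record may interact with every other, $\beta$ may be any constant, and $k$ may be almost linear in $n$.

**Matching lower bounds.** Fix $\eta$, and let $\beta\le1$, $\epsilon\le\beta/80$ and $\delta\le(\epsilon/240)^2$. Theorems 3 and 5 show that
$$n=\Theta\big((1+\beta k)\,\epsilon^{-2}\log(1/\delta)\big)$$
records are necessary and sufficient. For each individual family of groups, we determine the exponent up to a factor $O(\log k)$ when $\beta$ is fixed. We do not claim optimal dependence on $\eta$ or on large $\beta$, and the numerical constants are not optimized.

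**Technique.** The sum need not be close to a Gaussian, so we do not use a limit theorem. We reduce the problem to a count of interacting bits and show that the logarithm of its distribution cannot bend downward quickly. This follows from an operator-norm estimate applied to the square root of the joint distribution.

## II. Interacting Records

### A. Background

We write $A\approx_{\epsilon,\delta}A'$ if $\Pr[A\in S]\le e^\epsilon\Pr[A'\in S]+\delta$ for every event $S$, and likewise with $A$ and $A'$ exchanged. The dataset $X$ without its $i$th record is $X_{-i}$, and $Z$ denotes the adversary's side information.

**Definition 1** ([5, Definition 3])**.** *A mechanism $F$ is $(\epsilon,\delta,\Delta)$-DDP if some simulator $\mathsf{Sim}$ satisfies*
$$F(X)\big|_{X_i=x_i,Z=z}\approx_{\epsilon,\delta}\mathsf{Sim}(X_{-i})\big|_{X_i=x_i,Z=z}$$
*for every law of $(X,Z)$ in $\Delta$, every $i$, and every $(x_i,z)$ in the support.*

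Indistinguishability survives applying one map to both sides. It also survives mixing: if it holds with parameters $(\epsilon,\delta(y))$ given $Y=y$, then it holds unconditionally with $(\epsilon,\mathbb E\,\delta(Y))$.

We use two further standard facts. First, suppose that the bits $\xi_j$ satisfy $\Pr[\xi_j=1\mid\xi_1,\dots,\xi_{j-1}]\ge q$, and let $v_j\in[0,1]$. Since $1-e^{-v}\ge\frac58v$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(-\sum_jv_j\xi_j\Big)\le\exp\Big(-\tfrac58\,q\sum_jv_j\Big). \tag{2}$$
The second is Bernstein's inequality [7, Chapter 11]. If $\varphi(t)=\sum_lc_le^{\mathrm i\omega_lt}$ is a finite sum with real frequencies $|\omega_l|\le\tau$, then
$$|\varphi'(0)|\le\tau\sup_{t\in\mathbb R}|\varphi(t)|. \tag{3}$$

### B. Interaction Priors

Let $\mathcal G$ be a family of subsets of $[n]$, called *groups*, and let $\beta\ge0$.

**Definition 2.** *A measurable real function $H$ of $n$ records is a $(\mathcal G,\beta)$-interaction if*

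- *$H(x)=\sum_{G\in\mathcal G}H_G(x_G)$ for some real functions $H_G$, and*
- *$|H(x)-H(x')|\le\beta$ whenever $x$ and $x'$ differ in one record.*

*A $(\mathcal G,\beta)$-prior with base distributions $\nu_1,\dots,\nu_n$ is a law proportional to $e^{H(x)}\prod_j\nu_j(dx_j)$ for such an $H$. The class $\Delta(\eta,\mathcal G,\beta)$ consists of the priors on $[-1,1]^n$ in which every $\nu_j$ is at least $\eta$ times Lebesgue measure.*

Only the total $H$ is constrained. Its individual terms may be large and cancel.

**Definition 3.** *A vector $w\in[0,1]^n$ is* admissible *if $\beta\sum_{j\in G}w_j\le1$ for every $G\in\mathcal G$. The* effective size *$N=N(\mathcal G,\beta)$ is the largest total weight $\sum_jw_j$ of an admissible vector.*

If groups have size at most $k$, equal weights show that $N\ge n/(1+\beta k)$. Conditioning on some records freezes the corresponding arguments of $H$. The other records then follow a prior of the same kind, and their weights remain admissible.

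**Example 1.** Definition 2 covers the following distributions.

- *Independent records.* Taking $H=0$ and $\beta=0$ includes the class $\Delta_{\mathsf{u.c.}}(\eta)$ of [5], with $N=n$.
- *Networks.* Take $H=\sum_{j<l}J_{jl}x_jx_l$, with $J$ symmetric and $\sum_l|J_{jl}|\le\beta/2$ for every $j$. The graph and the signs are arbitrary, and $N\ge n/(1+2\beta)$.
- *Markov random fields.* Suppose that the joint density factors over $\mathcal G$, and that the conditional density of each record given all the others lies in $[\eta_0,\eta_1]$, with $\eta_0>0$. Take uniform base distributions and $\beta=\ln(\eta_1/\eta_0)$.

### C. Counts of Interacting Bits

We begin with binary records, where the main work lies. Write $|x|$ for the number of ones in $x$.

**Theorem 1.** *Let $H$ be a $(\mathcal G,\beta)$-interaction on $\{0,1\}^m$, and let $B$ have probability mass function $f\propto e^H$. Let $w$ be admissible with total weight $W$. For $0<\epsilon\le1$,*
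$$|B|\approx_{\epsilon,\delta}|B|+1,\qquad\delta=2\exp\big(-2^{-10}e^{-7\beta/2}\epsilon^2W\big).$$

We may assume $W>0$. The proof uses two lemmas about operators on $\ell^2(\{0,1\}^m)=(\mathbb C^2)^{\otimes m}$. We identify a function with the operator that multiplies by it, and write $[U,P]=UP-PU$. Let $x^{\oplus j}$ be $x$ with bit $j$ flipped, and define
$$(\sigma_j\phi)(x)=x_j\,\phi(x^{\oplus j}),\qquad U=\sum_jw_j\sigma_j.$$
The operator $U$ has nonnegative entries. It sends functions supported on the level $|x|=s$ to functions supported on the level $s+1$.

The first lemma is a weighted form of the estimate by which Aaronson et al. [1, Section 4] bound spectral sensitivity by approximate degree. The operator norm is important here. A bounded polynomial of degree $k$ can have sensitivity of order $k^2$ at a single point, so a pointwise estimate would lose a factor of $k$.

**Lemma 1.** *If $P(x)=\sum_{G\in\mathcal G}P_G(x_G)$ and $|P|\le\beta$ everywhere, then $\|[U,P]\|\le2$.*

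*Proof.* The case $\beta=0$ is trivial. Let $A$ be either $U+U^*$ or $-\mathrm i(U-U^*)$. Then $A=\sum_jw_jA_j$, where $A_j$ is Hermitian, acts only on tensor factor $j$, and has eigenvalues $\pm1$.

Put $A_G=\sum_{j\in G}w_jA_j$. By admissibility, its spectrum lies in $[-1/\beta,1/\beta]$. The $A_j$ commute with each other, and those with $j\notin G$ commute with $P_G$. Therefore
$$e^{\mathrm itA}Pe^{-\mathrm itA}=\sum_Ge^{\mathrm itA_G}P_Ge^{-\mathrm itA_G}.$$
For unit vectors $\phi,\chi$, consider the function $t\mapsto\langle\phi,e^{\mathrm itA}Pe^{-\mathrm itA}\chi\rangle$. By the identity above, it is a finite exponential sum with frequencies in $[-2/\beta,2/\beta]$. By unitarity, it is bounded by $\beta$. Its derivative at zero is $\mathrm i\langle\phi,[A,P]\chi\rangle$, so (3) gives $\|[A,P]\|\le2$.

Finally, $U=(A+\mathrm iA')/2$, where $A$ and $A'$ are the two choices above. □

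Set
$$\lambda=e^{\beta/2},\qquad\theta=128\lambda^7/W,\qquad g(s)=\Pr[|B|=s].$$
Call $x$ *balanced* if both $\sum_jw_jx_j$ and $\sum_jw_j(1-x_j)$ are at least $W/(4\lambda^2)$. Let $\gamma(s)$ be the probability that $|B|=s$ and $B$ is not balanced.

**Lemma 2.** *For every integer $s$ and every $t\in[1,4]$,*
$$t\,g(s+1)+t^{-1}g(s-1)\ge(2-\theta)\,g(s)-2\gamma(s). \tag{4}$$

*Proof.* Let $\psi=\sqrt f$, and let $\psi_s$ equal $\psi$ on level $s$ and zero elsewhere. Thus $\|\psi_s\|^2=g(s)$. Let $D_j(x)$ be the value of $H$ with bit $j$ set to $1$, minus its value with bit $j$ set to $0$. Define
$$a(x)=\sum_jw_j(1-x_j)e^{D_j(x)/2},\qquad b(x)=\sum_jw_jx_je^{-D_j(x)/2}.$$
Directly from the definitions,
$$U\psi_s=b\,\psi_{s+1},\qquad U^*\psi_{s+1}=a\,\psi_s. \tag{5}$$

*Step 1: $U$ almost commutes with $b$.* Each $D_j$ is a sum of functions of the groups, and $|D_j|\le\beta$. Lemma 1 gives $\|[U,D_j]\|\le2$. The identity
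$$[U,e^P]=\int_0^1e^{uP}[U,P]e^{(1-u)P}\,du$$
then gives $\|[U,e^{-D_j/2}]\|\le\lambda$. Also, $[U,x_j]=-w_j\sigma_j$ has norm at most $1$. By the product rule for commutators,
$$\|[U,b]\|\le2\lambda W. \tag{6}$$

*Step 2: comparing adjacent levels.* Let $V_s$ be the set of balanced points on level $s$, and put $b_0=W/(4\lambda^3)$. On $V_s$ we have $a,b\ge b_0$. Turning a zero into a one cannot decrease $\sum_jw_jx_j$, so $b\ge b_0$ also holds at every upward neighbor of $V_s$.

Let $\phi=\psi/b$ on $V_s$ and $\phi=0$ elsewhere. Then $\|\phi\|\le\sqrt{g(s)}/b_0$ and $0\le b\phi\le\psi_s$. Since $U$ has nonnegative entries, (5) gives the pointwise inequality
$$b\,U\phi=U(b\phi)-[U,b]\phi\le b\,\psi_{s+1}+\big|[U,b]\phi\big|.$$
The function $U\phi$ vanishes outside the upward neighbors of $V_s$. Hence, everywhere,
$$U\phi\le\psi_{s+1}+b_0^{-1}\big|[U,b]\phi\big|.$$
Take the inner product with $\psi_{s+1}$. By (5), the left side becomes $\langle a\psi_s,\phi\rangle$. Applying Cauchy–Schwarz and (6) on the right, we obtain
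$$\sum_{x\in V_s}f(x)\frac{a(x)}{b(x)}\le g(s+1)+\kappa\sqrt{g(s)g(s+1)}, \tag{7}$$
where $\kappa=2\lambda W/b_0^2=\theta/4$. Complementing all bits preserves the hypotheses and the balanced set, exchanges $a$ with $b$, and reverses the levels. So we also have
$$\sum_{x\in V_s}f(x)\frac{b(x)}{a(x)}\le g(s-1)+\kappa\sqrt{g(s)g(s-1)}. \tag{8}$$

*Step 3: eliminating $a$ and $b$.* Let $R$ be the left side of (4). Add $t$ times (7) to $t^{-1}$ times (8). On the left, use $ta/b+b/(ta)\ge2$. On the right, use $u\sqrt{yz}\le y+uz$, which holds for $0<u\le4$ and $y,z\ge0$. This gives
$$2\big(g(s)-\gamma(s)\big)\le(1+\kappa)R+2\kappa\,g(s).$$
Since $(1-\kappa)/(1+\kappa)\ge1-2\kappa$, inequality (4) follows. □

The functions $a$ and $b$ are the upward and downward rates of a reversible Markov chain. Röllin and Ross [14] obtain smoothness in total variation from the concentration of such rates. Here the rates need not concentrate, because they cancel in Step 3.

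It remains to pass from the curvature bound (4) to a bound on shifts. For a continuous counterpart of this principle, see [3].

*Proof of Theorem 1.* The claimed bound is $2e^{-\epsilon^2/(8\theta)}$. This exceeds $1$ if $\theta>1/2$, so assume $\theta\le1/2$.

Given all the other bits, each bit takes each value with probability at least $q=1/(2\lambda^2)$. The threshold for balance is $qW/2$. By (2) and Markov's inequality,
$$\gamma:=\sum_s\gamma(s)\le2e^{-qW/8}\le2e^{-8/\theta}.$$
For real $u$, define $\delta_g(u)=\sum_s\big(g(s)-e^ug(s+1)\big)_+$, which is at most $1$. Inequality (4) can be rewritten as
$$g(s)-t\,g(s+1)\le t^{-1}\big(g(s-1)-t(1-\theta)g(s)\big)+2\gamma(s).$$
Put $t=e^u$, use $1-\theta\ge e^{-2\theta}$, and sum the positive parts over $s$. We get
$$\delta_g(u)\le e^{-u}\,\delta_g(u-2\theta)+2\gamma\qquad(0\le u\le1).$$
Starting at $u=\epsilon$, apply this $r=\lfloor\epsilon/(4\theta)\rfloor+1$ times. Every application has $u\ge\epsilon/2$, and $r\le1/\theta$. Therefore
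$$\delta_g(\epsilon)\le e^{-r\epsilon/2}+2r\gamma\le e^{-\epsilon^2/(8\theta)}+\frac4\theta e^{-8/\theta}\le2e^{-\epsilon^2/(8\theta)},$$
where the last step uses $4/\theta\le e^{4/\theta}$.

For every set $S$, we have $\Pr[|B|+1\in S]-e^\epsilon\Pr[|B|\in S]\le\delta_g(\epsilon)$. Complementing the bits gives the inequality in the other direction. □

### D. General Records

Say that a distribution $\nu$ on $\mathbb R^d$ *contains an $h$-step of mass $p$* if $\nu\ge\frac p2(\rho+\rho^h)$ for some distribution $\rho$, where $\rho^h$ is $\rho$ translated by $h$. From now on,
$$c_\beta=2^{-11}e^{-5\beta}.$$

**Theorem 2.** *Let $X$ follow a $(\mathcal G,\beta)$-prior whose base distributions each contain an $h$-step of mass $p$. Let $w$ be admissible with total weight $W$, and put $T=\sum_jX_j$. For $0<\epsilon\le1$,*
$$T\approx_{\epsilon,\delta}T+h,\qquad\delta=2\exp(-c_\beta\,p\,\epsilon^2W).$$

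The proof extracts a bit from each record. For independent variables this is the classical Bernoulli decomposition (see [2]), which is related to the privacy blanket of [4].

*Proof.* Independently for each $j$, generate a triple $(\xi_j,Y_j,B_j)$ as follows.

- With probability $p$, set $\xi_j=1$, draw $Y_j$ from $\rho_j$, and let $B_j$ be an independent fair bit.
- Otherwise, set $\xi_j=B_j=0$ and draw $Y_j$ from the normalization of $\nu_j-\frac p2(\rho_j+\rho_j^h)$.

Then $X_j=Y_j+hB_j$ has law $\nu_j$. Now reweight the joint law of the triples by $e^{H(X)}$, so that $X$ has the required prior.

Condition on $(\xi,Y)$. The bits $B_j$ with $\xi_j=1$ have mass function proportional to $e^{H(Y+hB)}$. They satisfy the hypotheses of Theorem 1, with total weight $\sum_jw_j\xi_j$. Moreover, $T=\sum_jY_j+h|B|$. Applying Theorem 1 and mixing over $(\xi,Y)$ gives $T\approx_{\epsilon,\delta'}T+h$, where
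$$\delta'=2\,\mathbb E\exp\Big(-u\sum_jw_j\xi_j\Big),\qquad u=2^{-10}e^{-7\beta/2}\epsilon^2.$$
Given all the other triples, the weight $e^H$ varies by a factor of at most $e^\beta$. So $\xi_j=1$ has conditional probability at least $pe^{-\beta}$. By (2), $\delta'\le2\exp(-\frac58pe^{-\beta}uW)\le\delta$. □

## III. Analyses of Exact Releases

### A. The Sum of Real-Valued Records

We can now prove the main result.

**Theorem 3. (Exact Sum of Interacting Records)** *Let $\eta>0$, $\beta\ge0$ and $0<\epsilon\le1$, and let $\mathcal G$ be any family of groups. The sum $\sum_{j=1}^nX_j$ is $(\epsilon,\delta,\Delta(\eta,\mathcal G,\beta))$-DDP with*
$$\delta=3\exp\big(-c_\beta\,\eta\,\epsilon^2N(\mathcal G,\beta)\big).$$
*If every group has at most $k$ members, $N(\mathcal G,\beta)$ may be replaced by $n/(1+\beta k)$.*

*Proof.* The simulator outputs $T=\sum_{j\ne i}X_j$. Condition on $X_i=h$, so that the real output is $T+h$. The other records follow an interaction prior with admissible weights of total at least $N-1$.

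Let $\rho$ be uniform on $[-1,1]\cap([-1,1]-h)$. This interval has length at least $1$. Hence $\rho$ and $\rho^h$ have density at most $1$, and both are supported in $[-1,1]$. Every $\nu_j$ therefore contains an $h$-step of mass $\eta$.

Theorem 2 now gives $T\approx_{\epsilon,\delta}T+h$, because $2\exp(-c_\beta\eta\epsilon^2(N-1))\le\delta$. □

The simulator does not depend on the prior. As in [5], we can therefore allow mixtures and known records.

**Theorem 4. (Mixtures and Known Records)** *Let $\mathcal L\subseteq[n]$ and $Z=X_{\mathcal L}$, and let $X$ follow any mixture of members of $\Delta(\eta,\mathcal G,\beta)$. Theorem 3 holds with $N$ replaced by the largest total weight of an admissible vector that vanishes on $\mathcal L$. For groups of size at most $k$, this is at least $(n-|\mathcal L|)/(1+\beta k)$.*

*Proof.* Condition on the mixture component, on $X_i$ and on $X_{\mathcal L}$. The known records contribute a constant, and the preceding proof applies to the remaining records. Then mix over the conditional law of the component given $(X_i,Z)$, which is the same in both worlds. □

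### B. Optimality

Let $\mathcal G_k$ consist of all subsets of $[n]$ of size at most $k$. The following bounds hold for every simulator.

**Theorem 5.** *Let $n\ge2$, $0<\eta\le1/2$, $0<\beta\le1$ and $0<\epsilon\le\beta/80$. Suppose that the sum is $(\epsilon,\delta,\Delta(\eta,\mathcal G,\beta))$-DDP.*

*(i) If $\mathcal G=\mathcal G_k$, then*
$$\delta\ge\frac{\epsilon}{240}\exp\Big(-\frac{1600\,\epsilon^2n}{1+\beta k}\Big).$$

*(ii) For every $\mathcal G\subseteq\mathcal G_k$,*
$$\delta\ge\frac{\epsilon}{120}\exp\big(-128\,\beta^{-2}(1+\ln k)\,\epsilon^2N(\mathcal G,\beta)\big).$$

Taking $k=n$ in (i) shows that uncertainty about each record, even given all the others, does not by itself make $\delta$ vanish. Both parts rest on the fact that a concentrated sum cannot hide a shift.

**Lemma 3.** *Let $X_n$ be uniform on $[-1,1]$ and independent of $X_{-n}$, and let $T=\sum_{j<n}X_j$ be symmetric about zero. If the sum is DDP for this distribution with parameters $0<\epsilon\le1$ and $\delta$, then $\delta\ge\epsilon/(120M)$, where $M=\mathbb Ee^{4\epsilon T}$.*

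*Proof.* The law of $\mathsf{Sim}(X_{-n})$ does not depend on $X_n$. Compare two values of $X_n$ at distance $1$. For $q(y)=\Pr[T\ge y]$, this gives
$$q(y-1)\le e^{2\epsilon}q(y)+(1+e^\epsilon)\delta.$$
With $\alpha=\delta/(e^\epsilon-1)\le\delta/\epsilon$, the inequality reads $q(y-1)+\alpha\le e^{2\epsilon}(q(y)+\alpha)$. Iterating it and using Markov's inequality, we find that for every integer $r\ge1$,
$$\tfrac12\le q(0)\le e^{2\epsilon r}\big(q(r)+\alpha\big)\le Me^{-2\epsilon r}+e^{2\epsilon r}\delta/\epsilon.$$
Since $M\ge1$, we can choose $r$ with $4M\le e^{2\epsilon r}\le4e^2M$. Then $\delta\ge\epsilon/(16e^2M)$. □

*Proof of Theorem 5.* All base distributions will be uniform, and $H$ will be an even function of $X_{-n}$. By Lemma 3, it suffices to bound $\mathbb Ee^{tT}$ for $0\le t\le\beta/20$ and then set $t=4\epsilon$.

(i) If $\beta k\le1$, take $H=0$. Then $\mathbb Ee^{tT}\le e^{t^2n/6}$, which suffices.

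Otherwise $k\ge2$. Let $\ell$ be the largest odd integer with $2\ell\le k$, so that $\ell\ge k/5$. Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$. It is odd, and $|C_\ell(y)|=|\sin(\ell\arcsin y)|$ on $[-1,1]$. Define the polynomials
$$Q(y)=\int_0^y\frac{C_\ell(u)^2}{2\ell u^2}\,du,\qquad\Phi(s)=\frac\beta2\int_0^sQ(u/n)\,du.$$
For $0\le u\le1$ we have $|C_\ell(u)|\le\min(\ell u,1)$. For $0\le u\le1/\ell$ we have $|C_\ell(u)|\ge2\ell u/\pi$. Hence
$$\tfrac15\min(\ell y,1)\le Q(y)\le1\qquad(0\le y\le1).$$
The polynomial $\Phi$ is even and convex, has degree $2\ell\le k$, and satisfies $|\Phi'|\le\beta/2$ on $[-n,n]$. So $H=-\Phi(T)$ is a $(\mathcal G_k,\beta)$-interaction.

Put $v=10n/(\beta\ell)\le50n/(\beta k)$. On $[0,n]$ we have $\Phi'(s)\ge\min(s/v,\beta/10)$, and thus $2t-\Phi'(s)\le(2t-s/v)_+$. Integration gives $2ts-\Phi(s)\le2t^2v$, which also holds trivially for $s<0$. By convexity and $\Phi(0)=0$,
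$$ts-\Phi(s)\le t^2v-\Phi(s)/2\le t^2v-\Phi(s/2)\qquad(|s|\le n).$$
Let $p_0$ be the density of a sum of $n-1$ independent uniform records. It is even and nonincreasing in $|s|$, so $p_0(s)\le p_0(s/2)$. Therefore
$$\mathbb Ee^{tT}\le e^{t^2v}\,\frac{\int p_0(s/2)e^{-\Phi(s/2)}ds}{\int p_0(s)e^{-\Phi(s)}ds}=2e^{t^2v}. \tag{9}$$
At $t=4\epsilon$, the exponent is at most $800\epsilon^2n/(\beta k)\le1600\epsilon^2n/(1+\beta k)$.

(ii) Consider covers of $[n]$ by groups and singletons. By linear programming duality, the fractional cover number is $N(\mathcal G,1)$, which is at most $N$. For sets of size at most $k$, the integral cover number exceeds the fractional one by a factor of at most $1+\ln k$ [13]. We can therefore partition $[n-1]$ into at most $(1+\ln k)N$ blocks, each a singleton or a subset of a group.

Let $T_J$ be the sum over block $J$, and take $H=-\frac\beta2\sum_{|J|\ge2}|T_J|$. This is a $(\mathcal G,\beta)$-interaction, under which the block sums are independent and symmetric.

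For $|J|\ge2$, the density of $|T_J|$ is a nonincreasing function times $e^{-\beta s/2}$. So $|T_J|$ is stochastically dominated by an exponential variable of rate $\beta/2$, and
$$\mathbb Ee^{tT_J}=\mathbb E\cosh(tT_J)\le(1-4t^2/\beta^2)^{-1}\le e^{8t^2/\beta^2}.$$
For a singleton, $\mathbb Ee^{tT_J}\le e^{t^2/6}$, which is smaller. Multiplying over the blocks finishes the proof. □

**The range of $\epsilon$.** A restriction $\epsilon=O(\beta)$ is necessary in Theorem 5. In the setting of Theorem 1, counting the edges between adjacent levels gives
$$(s+1)g(s+1)\ge e^{-\beta}(m-s)g(s).$$
Write $L(u)=1/(1+e^{-u})$. Then $g(s)>e^\epsilon g(s+1)$ forces $s+1>mL(\epsilon-\beta)$. On the other hand, $|B|$ is stochastically dominated by $\mathrm{Bin}(m,L(\beta))$. For $4\beta\le\epsilon\le1$, Hoeffding's inequality thus gives $\delta_g(\epsilon)\le2e^{-\Omega(\epsilon^2m)}$. Repeating the proofs of Theorems 2 and 3 with unit weights yields $\delta\le3e^{-\Omega(\eta\epsilon^2n)}$ in this range, whatever the groups are.

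**Relation to the mixture bound of Bassily et al.** One might hope to obtain Theorem 3 from [5, Theorem 9] by writing the prior as a mixture of products. Consider the Chebyshev prior above, with $\beta=1$ and $2\le k\le n/20$. Taking $t=v^{-1/2}$ in (9) shows that $\mathrm{Var}(T)=O(n/k)$. Every mixture of members of $\Delta_{\mathsf{u.c.}}(\eta')$ has $\mathrm{Var}(T)\ge\frac23\eta'(n-1)$. Any such representation must therefore have $\eta'=O(1/k)$, and the exponent in (1) is then $O(n/k^2)$. At $k=\sqrt n$ that exponent is bounded, whereas ours is $\Omega(\epsilon^2\sqrt n)$.

### C. Histograms and Vector Sums

Theorem 2 also applies to other kinds of records. The first corollary extends the privacy of exact histograms, studied for independent votes in [12], to interacting records.

**Corollary 1.** *Consider the $(\mathcal G,\beta)$-priors over a finite alphabet whose base distributions give every symbol probability at least $\eta$. For $0<\epsilon\le1$, the exact histogram, and hence every symmetric function of the records, is DDP with $\delta=3\exp(-c_\beta\eta\epsilon^2N)$.*

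*Proof.* Encode the symbols as standard basis vectors, so that the histogram is a sum. The simulator replaces the missing record by a fixed symbol $x_0$. If $x_i=x_0$, the two worlds agree. Otherwise they differ by the shift $h=x_i-x_0$. Taking $\rho$ to be the point mass at $x_0$ shows that every base distribution contains an $h$-step of mass $\eta$. Conclude as in Theorem 3. □

**Corollary 2.** *Consider the $(\mathcal G,\beta)$-priors on the Euclidean unit ball of $\mathbb R^d$ whose base distributions are at least $\eta$ times the uniform distribution. For $0<\epsilon\le1$, the exact vector sum is DDP with*
$$\delta=17\sqrt d\,\exp\big(-c_\beta\eta\epsilon^2N/(8d)\big).$$

*Proof.* Condition on $X_i=x_i$, and let the simulator output $T=\sum_{j\ne i}X_j$. Put $r=\lceil\sqrt d\,\rceil\le2\sqrt d$ and $h=x_i/r$.

The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d/2$. Since $\|h\|\le1/\sqrt d$, the ball shares at least half its volume with its translate by $-h$. Taking $\rho$ uniform on the intersection gives an $h$-step of mass $\eta/2$.

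By Theorem 2, $T\approx_{\epsilon/r,\delta_0}T+h$ with $\delta_0=3\exp(-c_\beta\eta\epsilon^2N/(8d))$. Chaining $r$ translates of this relation gives $T\approx_{\epsilon,\,re^\epsilon\delta_0}T+x_i$. □

### D. Consequences for Inference

By [5, Theorem 1], an $(\epsilon,\delta,\Delta)$-DDP mechanism on $n$ records satisfies inference-based DDP with parameters $(3\epsilon,2\sqrt{n\delta})$, provided that $2\sqrt{n\delta}\le\epsilon e^\epsilon$.

Fix $\eta$, $\beta$ and $\epsilon$, and let $k=o(n/\log n)$. Theorem 3 then gives $2\sqrt{n\delta}=e^{-\Omega(n/k)}$. So, except with probability $e^{-\Omega(n/k)}$, the adversary's posteriors in the real and simulated worlds are $(3\epsilon,e^{-\Omega(n/k)})$-indistinguishable for all individuals at once.

## References

[1] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021. arXiv:2010.12629.

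[2] M. Aizenman, F. Germinet, A. Klein, and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields*, 143, 2009.

[3] J. M. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[5] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[6] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[7] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[8] D. Breutigam and R. Reischuk. Statistical privacy. arXiv:2501.12893, 2025.

[9] Y. Chang. Littlewood-Offord problems for Ising models. arXiv:2408.05720, 2024.

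[10] D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650, 2019.

[11] K. Grining and M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. In *ASIA CCS*, 2017. arXiv:1605.07956.

[12] A. Liu, Y. Lu, L. Xia, and V. Zikas. How private are commonly-used voting rules? In *UAI*, 2020.

[13] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13, 1975.

[14] A. Röllin and N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 21, 2015.

[15] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.
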